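\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\reals}{\mathbb R}
\newcommand{\ints}{\mathbb Z}
\newcommand{\ones}{\mathds{1}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\dmax}{d_{\mathrm{max}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}

\title{Sparse factorization of the square all-ones matrix \\ with arbitrary clusters and nearly optimal length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $J$ be the scaled all-ones matrix, and let $J_0$ average within each of $\tau$ clusters of sizes $n_1\geq\cdots\geq n_\tau$. Jiang, Nguyen, Uribe, and Ying showed that $J=J_0AJ_0$, where $A$ is a product of $\tau-1$ one-peer, symmetric, doubly stochastic matrices, provided that each cluster is at least as large as all later ones together. We remove this hypothesis and determine the least number of factors up to an absolute additive constant. For every partition and every $d\geq2$, it is $\max\{0,\log_d(\tau/n_\tau)\}+O(1)$ when each factor has at most $d$ nonzeros per row. Under the original hypothesis, a second construction uses at most eight one-peer factors more than the optimum, and at most four more for the binary partition. We close with the consequences for decentralized averaging.
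\end{abstract}

\section{Introduction}

Let $J:=\tfrac1n\ones\ones\tran\in\reals^{n\times n}$, and divide the $n$ indices into $\tau\geq2$ clusters $C_1,\ldots,C_\tau$ of sizes $n_1\geq\cdots\geq n_\tau\geq1$. Put $J_0:=J_1\oplus\cdots\oplus J_\tau$, where $J_k:=\tfrac1{n_k}\ones\ones\tran\in\reals^{n_k\times n_k}$. We ask for the shortest sequence of sparse, symmetric, doubly stochastic matrices $\{W^{(k)}\}_{k=1}^q$ such that
\begin{equation}\label{eq:factor}
J=J_0AJ_0,\qquad A=W^{(q)}\cdots W^{(1)}.
\end{equation}
In decentralized averaging, the indices are agents, $J_0$ is the cheap averaging inside the clusters, and $q$ counts the rounds in which messages may cross between clusters. Sparsity is measured by $\dmax(W)$, the largest number of nonzeros in a row of $W$.

Earlier results are of two kinds. Those of the first kind factor $J$ itself and make no use of clusters. De Bruijn matrices \cite{trefois}, one-peer hyper-cubes \cite{shi}, and one-peer exponential graphs \cite{ying} cover orders that are powers of a fixed base, and hyper-cuboids \cite{nguyen} are sparse when $n$ has only small prime factors. For every $n$, the graphs of Takezawa et al.\ \cite[Theorem~1]{takezawa} use at most $2\log_dn+2$ rounds with $\dmax\leq d$. Ding et al.\ \cite{ding} average in $\lceil\log_2n\rceil$ rounds, using auxiliary variables and matrices that are not doubly stochastic. Janzer, Johnson, and Leader \cite[Theorem~1.4]{janzer} count pairwise exchanges instead of rounds and find the optimum to be $\tfrac12n\log_2n+O(n)$. Any factorization of $J$ can serve as $A$ in~\eqref{eq:factor}. But a product of $q$ factors with $\dmax\leq d$ has at most $d^q$ nonzeros per row, so this choice always costs at least $\log_dn$ rounds.

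Results of the second kind exploit the clusters. The form~\eqref{eq:factor} is due to Jiang, Nguyen, Uribe, and Ying \cite{jiang}, who assume that
\begin{equation}\label{eq:super}
n_k\geq m_k:=n_{k+1}+\cdots+n_\tau\qquad\text{for all }k\in[\tau-1].
\end{equation}
Their sequential doubly stochastic (SDS) factorization \cite[Theorem~3]{jiang}, which makes explicit and generalizes the inter-cluster step of \cite{takezawa}, has $\tau-1$ nontrivial one-peer factors. To our knowledge, this is the best published bound for these partitions. No result of the first kind can lower it, because~\eqref{eq:super} forces $\log_2n\geq\tau-1$.

\paragraph{Contributions}
Let $q_d$ be the least $q$ for which~\eqref{eq:factor} holds with symmetric, doubly stochastic factors satisfying $\dmax\leq d$, and define
\[
\ell_d:=\max\big\{1,\lceil\log_d(\tau/n_\tau)\rceil\big\}.
\]
Our main result (Theorem~\ref{thm:mds}) is that
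\[
\ell_d\leq q_d\leq\ell_d+54\qquad\text{for every partition and every integer }d\geq2.
\]
Thus~\eqref{eq:super} is unnecessary, and the dependence on $\tau$ drops from linear to logarithmic. Up to an additive constant, the optimum does not depend on $n$ or on any cluster size but the smallest. For the partitions treated in \cite{jiang}, we also prove the sharper bound $q_2\leq\ell_2+8$, and $q_2\leq\ell_2+4$ when each cluster is at least twice as large as the next (Theorem~\ref{thm:tds}). All constructions are explicit.

\paragraph{Notation}
We write $[n]:=\{1,\ldots,n\}$, $\log_d^+z:=\max\{0,\log_dz\}$, and $\cC:=\{C_1,\ldots,C_\tau\}$. The indicator vector of a set $P$ is $\ones_P$. Given a partition $\cP$ of the agents, a vector is \emph{$\cP$-constant} if it is constant on each part of $\cP$.

\paragraph{Outline}
Section~\ref{sec:layer} sets up the terminology and proves the lower bound. Section~\ref{sec:tds} treats the partitions~\eqref{eq:super}. Section~\ref{sec:balanced} gives a construction suited to clusters of similar sizes, and Section~\ref{sec:mds} reduces the general case to it. Section~\ref{sec:app} interprets the results as communication schedules, and Section~\ref{sec:conclusion} concludes.

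\section{Layered doubly stochastic matrices}\label{sec:layer}

Fix an integer $d\geq2$. All our factors have the following form.

\begin{definition}[Layers and depth]
A \emph{$d$-layer} is a symmetric, doubly stochastic matrix that is block diagonal with respect to some partition of the agents into sets of size at most $d$. A matrix has \emph{depth} at most $q$ if it is a product of at most $q$ such layers. It has \emph{relaxed depth} at most $q$ if the product may also contain any number of permutation matrices.
\end{definition}

Applying a layer is called a \emph{round}. A $2$-layer, or \emph{one-peer} layer, consists of disjoint \emph{exchanges}
\[
(x_u,x_v)\mapsto\big((1-\lambda)x_u+\lambda x_v,\ \lambda x_u+(1-\lambda)x_v\big),
\]
each with its own \emph{weight} $\lambda\in[0,1]$. It is a $d$-layer for every $d\geq2$.

\begin{definition}[Linking]
Let $\cP$ and $\cQ$ be partitions of a set of $m$ agents. A doubly stochastic matrix $A$ \emph{links} $\cP$ to $\cQ$ if
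\begin{equation}\label{eq:link}
y\tran Ax=\tfrac1m(\ones\tran x)(\ones\tran y)\qquad\text{for all $\cP$-constant $x$ and all $\cQ$-constant $y$.}
\end{equation}
\end{definition}

Equivalently, $\ones_Q\tran A\ones_P=|P||Q|/m$ for all $P\in\cP$ and $Q\in\cQ$. In particular, a doubly stochastic $A$ satisfies $J=J_0AJ_0$ exactly when it links $\cC$ to itself.

Suppose that rounds are applied to an unspecified $\cP$-constant vector. A set of agents is a \emph{pool} at a given time if its members then hold a common value, whatever the initial vector was. To \emph{merge} disjoint pools is to turn their union into a pool without involving other agents. We use three elementary facts.
\begin{itemize}
\item[(F1)] Transposition preserves depth and relaxed depth, and products acting on disjoint sets of agents can run in parallel. Relaxed depth at most $q$ implies depth at most $q+2$. Indeed, conjugating a layer by a permutation gives a layer, so all permutations can be collected into one. Every permutation is a product of two involutions (compare \cite{alon}), since the cycle $v\mapsto v+1$ is $v\mapsto-v$ followed by $v\mapsto1-v$. An involution is a one-peer layer.

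\item[(F2)] Up to $d$ pools of equal size can be merged in one round, by averaging over sets that contain one agent from each pool. This is the hyper-cuboid step of \cite{nguyen,takezawa}.

\item[(F3)] Let $B_0$ and $B_1$ be doubly stochastic. Suppose that $B_0$ maps $\cP$-constant vectors to $\cP'$-constant vectors, and $B_1$ maps $\cQ$-constant vectors to $\cQ'$-constant vectors. If $A$ links $\cP'$ to $\cQ'$, then $B_1\tran AB_0$ links $\cP$ to $\cQ$, by~\eqref{eq:link}.
\end{itemize}

The lower bound is the usual counting argument, applied to the smallest cluster. It needs neither symmetry nor nonnegativity.

\begin{proposition}\label{prop:lower}
If~\eqref{eq:factor} holds with real matrices satisfying $\dmax(W^{(k)})\leq d$, then $q\geq\ell_d$.
\end{proposition}
\begin{proof}
We have $\ones_{C_\tau}\tran A\ones_{C_j}=n_\tau n_j/n\neq0$ for each $j\in[\tau]$. So the rows of $A$ indexed by $C_\tau$ contain at least $\tau$ nonzeros, and they contain at most $n_\tau d^q$. Also $q\geq1$, because $J_0^2=J_0\neq J$.
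\end{proof}

\section{Tree-based doubly stochastic factorization}\label{sec:tds}

In the SDS factorization, an agent of a small cluster visits the larger clusters one after another. The \emph{tree-based doubly stochastic (TDS) factorization} replaces these visits by two binary trees that run simultaneously, one for sending and one for receiving. All layers in this section are one-peer.

\subsection{A two-block example}\label{sec:two}

Consider pools $P$ and $Q$ of sizes $a\leq b$. Let each agent of $P$ exchange with a distinct agent of $Q$, with weight $b/(a+b)$. Then every agent of $P$ holds the mean over $P\cup Q$. The set $Q$ has the same mean, because the sum is preserved, and it consists of at most two pools. So this layer links $\{P,Q\}$ to itself. We call it the \emph{two-block layer}; it is the case $\tau=2$ of \cite{jiang}.

We also need to merge $P$ and $Q$ completely. The proof of \cite[Lemma~3.2]{janzer} does so with at most $a+b-1$ consecutive exchanges. The following is a parallel version for comparable sizes.

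\begin{lemma}\label{lem:merge}
Two pools of sizes $a\leq b\leq3a$ can be merged in three one-peer rounds.
\end{lemma}
\begin{proof}
Let $m:=a+b$ and $\rho:=a/m\in[\tfrac14,\tfrac12]$. Layers fix constant vectors, so it suffices to map the indicator of the smaller pool to $\rho\ones$. Define $v_i:=\lfloor(i-1)/\rho\rfloor+1$ for $i\in[a+1]$. Then
\[
v_1=1,\qquad v_{a+1}=m+1,\qquad 2\leq v_{i+1}-v_i\leq4,\qquad i-1<\rho v_i<i.
\]
Number the agents so that the smaller pool is $\{v_1,\ldots,v_a\}$. In the first round, $v_i$ exchanges with $v_i+1$ and keeps the amount $\rho v_i-(i-1)$, for each $i\in[a]$. The first $v_i$ entries now sum to $\rho v_i$. Cutting the list after each of $v_1,\ldots,v_a$ therefore gives segments of at most four agents, each with mean $\rho$.

Two more rounds make every segment constant. For two or four agents, use (F2). For three agents, an exchange between the largest and the smallest value sets one of them to $\rho$, and the other two agents then average.
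\end{proof}

\subsection{Partitions with a dominant block}

We first record the standard binomial-tree broadcast. Given $p$ agents, one of which is $v$, and a probability vector $\pi\in\reals^p$, there is a matrix $K$ of depth at most $\lceil\log_2p\rceil$, made of $p-1$ exchanges, such that
\begin{equation}\label{eq:tree}
K\ones_{\{v\}}=\pi,\qquad\text{and hence}\qquad(K\tran x)_v=\pi\tran x\quad\text{for all }x.
\end{equation}
To build it, split the agents into two nearly equal halves. Let $v$ pass to an agent of the other half the total $\pi$-mass of that half, and recurse in both halves.

The next lemma divides work among several trees. For $D=2$, it is the decomposition behind Walker's alias method \cite{walker}.

\begin{lemma}\label{lem:pack}
Let $R,D\geq1$ be integers. Any list of at most $R(D-1)+1$ nonnegative numbers can be split among $R$ bins so that the bins have equal totals and each bin receives positive amounts from at most $D$ of the numbers.
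\end{lemma}
\begin{proof}
The cases $R=1$ and $D=1$ are clear, and we use induction on $R$. Unless all numbers vanish, we may pad with zeros and scale to obtain $w_1\leq\cdots\leq w_p$ with sum $R$, where $p=R(D-1)+1\leq RD$. The $D-1$ smallest numbers sum to at most $1$, and the $D$ largest to at least $1$. Take the least $i$ with $w_i+\cdots+w_{i+D-1}\geq1$. Then $w_i+\cdots+w_{i+D-2}\leq1$. Fill one bin to the total $1$ with these $D-1$ numbers and a part of $w_{i+D-1}$. There remain $(R-1)(D-1)+1$ numbers with sum $R-1$.
\end{proof}

\begin{lemma}\label{lem:dominant}
Let $\cP=\{P_1,\ldots,P_r\}$, $r\geq2$, partition $n$ agents into parts of sizes $a_1,\ldots,a_r$. Put $a_{r+1}:=0$, and suppose that, for an integer $s\geq1$,
\begin{equation}\label{eq:dominant}
a_1\geq3(n-a_1),\qquad R_k:=a_k-a_{k+1}\geq\max\{a_k/3,\,s\}\quad\text{for }2\leq k\leq r.
\end{equation}
Let $D:=1+\lceil\max\{r-3,0\}/s\rceil$. Then $\cP$ is linked to itself by a product of $1+\lceil\log_2(D+1)\rceil$ one-peer layers with at most $3(n-a_1)$ exchanges. Only $n-a_1$ agents of $P_1$ take part, and they can be prescribed.
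\end{lemma}
\begin{proof}
Label the agents of $P_j$, $j\geq2$, as $(j,v)$ with $v\in[a_j]$. Give each of them its own \emph{proxy} among the prescribed agents of $P_1$. For $k\geq2$ and $a_{k+1}<v\leq a_k$, call $\{(2,v),\ldots,(k,v)\}$ a \emph{column of type $k$}. Its \emph{root} is $(k,v)$, and its other members are \emph{leaves}. There are $R_k$ columns of type $k$, and the columns partition $P_2\cup\cdots\cup P_r$.

Fix $k$. Since $k-2\leq R_k(D-1)+1$, Lemma~\ref{lem:pack} splits the numbers $a_ja_k/n$, $2\leq j<k$, among the columns of type $k$. Consider one such column. Let $w_2,\ldots,w_{k-1}$ be its shares, let $\omega$ be their sum, and put $w_k:=a_k^2/(nR_k)$. By~\eqref{eq:dominant},
\[
\omega+w_k=\frac{a_k}{R_k}\cdot\frac{a_2+\cdots+a_k}{n}\leq\frac34.
\]
Since $\tfrac34-\omega\leq(1-\omega)^2$, the number $\alpha:=w_k/(1-\omega)$ satisfies $0<\alpha<1$ and $\omega\leq1-\alpha$.

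Take an input with value $x_j$ on $P_j$. After subtracting a constant, we may assume $x_1=0$. In the first round, each leaf exchanges with its proxy with weight $1$, and the root does so with weight $1-\alpha$. Now the root holds $\alpha x_k$ and its proxy holds $(1-\alpha)x_k$. The leaf $(j,v)$ holds $0$ and its proxy holds $x_j$. Next, run two trees~\eqref{eq:tree} on disjoint sets of at most $D+1$ agents.
\begin{itemize}
\item The first set consists of the proxy of the root and the leaves with $w_j>0$. The proxy sends the fraction $w_j/(1-\alpha)$ of its value to $(j,v)$ and keeps the rest. So $(j,v)$ ends with $w_jx_k$.
\item The second set consists of the root and the proxies of these leaves. With a transposed tree, the root takes weight $w_j$ from the proxy of $(j,v)$ and weight $1-\omega$ from itself. It ends with $\sum_{j=2}^kw_jx_j$.
\end{itemize}
All columns proceed in parallel. For $i\geq2$, the roots and the leaves in $P_i$ finally hold the total
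\[
\sum_{j=2}^i\frac{a_ja_i}{n}x_j+\sum_{k=i+1}^r\frac{a_ia_k}{n}x_k=\frac{a_i}{n}\sum_{j=1}^ra_jx_j.
\]
Thus $P_2,\ldots,P_r$ have the global mean, and so does $P_1$ because the sum is preserved. The first round has $n-a_1$ exchanges, and the trees have at most two per leaf.
\end{proof}

\subsection{The TDS factorization algorithm}

Algorithm~\ref{algo:tds} reduces a partition satisfying~\eqref{eq:super} to one satisfying~\eqref{eq:dominant}.

\begin{algorithm}[ht]
\caption{Tree-based doubly stochastic (TDS) factorization}\label{algo:tds}
\begin{algorithmic}[1]
\State \textbf{Input:} Clusters $C_1,\ldots,C_\tau$ satisfying~\eqref{eq:super}, with $\tau\geq3$.
\State Scan $C_3,\ldots,C_\tau$ in order. If the first ungrouped cluster $C_k$ has $k<\tau$ and $n_k\leq3n_{k+1}$, form the group $C_k\cup C_{k+1}$; otherwise form the group $C_k$.
\State Let $\cP$ consist of $P_1:=C_1\cup C_2$, followed by the groups.
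\State Let $B$ apply the two-block layer to $C_1,C_2$ and, in parallel, merge each group of two clusters by Lemma~\ref{lem:merge}.
\State Let $T$ be the two-block layer for the two pools into which $B$ divides $C_1$, or $T=I$ if $n_1=n_2$.
\State Let $M$ be given by Lemma~\ref{lem:dominant} for $\cP$, with $s=n_\tau$ and all proxies in $C_2$.
\State \textbf{Output:} $A:=B\tran TMB$.
\end{algorithmic}
\end{algorithm}

We first check that Lemma~\ref{lem:dominant} applies. By~\eqref{eq:super}, $n_2\geq m_2$ and $n_1\geq2m_2$. So $|P_1|\geq3m_2$, and $C_2$ has room for the $m_2$ proxies. Let $a$ be the size of a group and $a'$ that of the next group, with $a'=0$ if there is none.
\begin{itemize}
\item For a group $C_k\cup C_{k+1}$, condition~\eqref{eq:super} gives $a\geq3a'$. Hence $a-a'\geq2a/3\geq n_\tau$.
\item For a group $C_k$ with $k<\tau$, we have $a'\leq m_k\leq2n_{k+1}<2a/3$. Hence $a-a'>a/3>n_\tau$.
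\item For the group $C_\tau$, we have $a-a'=a=n_\tau$.
\end{itemize}
Thus~\eqref{eq:dominant} holds.

Now let $x$ and $y$ be $\cC$-constant. By Section~\ref{sec:two}, we can write $Bx=\xi+z$ and $By=\eta+\zeta$, where $\xi$ and $\eta$ are $\cP$-constant, and $z$ and $\zeta$ are supported on $C_1$, have sum zero, and are constant on its pools. The matrix $M$ does not involve $C_1$, and $T$ involves only $C_1$. In particular, $M\xi$ is constant on $C_1$, and
\[
y\tran Ax=(\eta+\zeta)\tran(M\xi+Tz).
\]
The terms $\zeta\tran M\xi$ and $\eta\tran Tz$ vanish, since each pairs a vector that is constant on $C_1$ with a vector of sum zero supported there. Also $\zeta\tran Tz=0$, by the linking property of the two-block layer. Therefore
\begin{equation}\label{eq:tds}
y\tran Ax=\eta\tran M\xi=\tfrac1n(\ones\tran x)(\ones\tran y).
\end{equation}

\begin{theorem}[TDS factorization of $J$]\label{thm:tds}
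Under~\eqref{eq:super}, the factorization~\eqref{eq:factor} holds with at most $\ell_2+8$ one-peer, symmetric, doubly stochastic factors. If $n_k\geq2n_{k+1}$ for all $k\in[\tau-1]$, then $\ell_2+4$ factors suffice. In both cases, the total number of exchanges is at most $9m_1/2$, whereas every product of one-peer layers satisfying~\eqref{eq:factor} has at least $m_1/2$ exchanges.
\end{theorem}
\begin{proof}
For $\tau=2$, use the two-block layer. For $\tau\geq3$, identity~\eqref{eq:tds} gives $J=J_0AJ_0$. The matrices $T$ and $M$ run in parallel and $\cP$ has at most $\tau-1$ parts. So the depth of $TM$ is at most
\begin{equation}\label{eq:middle}
1+\big\lceil\log_2\big(2+\lceil\max\{\tau-4,0\}/n_\tau\rceil\big)\big\rceil\leq1+\lceil\log_2(2+2^{\ell_2})\rceil=\ell_2+2.
\end{equation}
Each of $B$ and $B\tran$ has depth at most $3$. If $n_k\geq2n_{k+1}$ for all $k$, then~\eqref{eq:dominant} already holds when each of $C_3,\ldots,C_\tau$ is its own group. With that choice, $B$ has depth $1$.

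The matrices $B$, $T$, and $M$ contain at most $n_2+3m_2/2$, $n_2$, and $3m_2$ exchanges, respectively. The total for $A$ is at most $3m_1+3m_2\leq9m_1/2$. Conversely, start from $\ones_{C_1}$. All values stay in $[0,1]$, so an exchange moves at most one unit out of $C_1$. The amount that must leave is $n_1m_1/n\geq m_1/2$.
\end{proof}

\section{Factorization for blocks of comparable size}\label{sec:balanced}

We now allow any $d\geq2$, and link two partitions of $m$ agents whose parts all have size at least $s$. One round is enough when the parts are large. Otherwise we enlarge them first.

\subsection{The case of large blocks}

The following lemma uses the familiar device of rounding partial sums.

\begin{lemma}\label{lem:round}
If $|P||Q|\geq3m$ for all $P\in\cP$ and $Q\in\cQ$, then a matrix of relaxed depth at most $1$ links $\cP$ to $\cQ$.
\end{lemma}
\begin{proof}
Write $\cP=\{P_1,\ldots,P_p\}$ and $\cQ=\{Q_1,\ldots,Q_r\}$. For $0\leq i\leq p$ and $0\leq j\leq r$, define
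\[
H_{ij}:=\tfrac1m\big(|P_1|+\cdots+|P_i|\big)\big(|Q_1|+\cdots+|Q_j|\big),\qquad h_{ij}:=H_{ij}-\lfloor H_{ij}\rfloor.
\]
Note that $h_{ij}=0$ if $i\in\{0,p\}$ or $j\in\{0,r\}$. Put $(\Delta H)_{ij}:=H_{ij}-H_{i-1,j}-H_{i,j-1}+H_{i-1,j-1}$, and let $N:=\Delta H-\Delta h$. This is an integer matrix with row sums $|P_i|$ and column sums $|Q_j|$. Since $(\Delta H)_{ij}=|P_i||Q_j|/m\geq3$ and $(\Delta h)_{ij}<2$, its entries are at least $2$. After applying a permutation, we may assume $|P_i\cap Q_j|=N_{ij}$.

For each $i\in[p-1]$ and $j\in[r-1]$, let an agent of $P_{i+1}\cap Q_j$ exchange with an agent of $P_i\cap Q_{j+1}$, with weight $h_{ij}$. Each intersection is used at most twice, so the exchanges can be chosen disjoint and form a layer $W$. In the array of block sums $\ones_{Q_j}\tran W\ones_{P_i}$, this exchange adds $h_{ij}$ at $(i,j)$ and $(i+1,j+1)$, and subtracts it at $(i+1,j)$ and $(i,j+1)$. The array therefore equals $N+\Delta h=\Delta H$, as required.
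\end{proof}

\subsection{Enlarging the blocks}

Repeated use of Lemma~\ref{lem:merge} enlarges pools, but loses a constant number of rounds at every scale. We arrange for these losses to overlap in time.

\begin{lemma}\label{lem:grow}
Suppose that $m$ agents are divided into pools of size at least $s$, where $s\geq1$ is an integer. For every real $S$ with $s\leq S\leq m/16$, at most $\log_d(S/s)+13$ rounds suffice to divide them into pools of size at least $S$.
\end{lemma}
\begin{proof}
Identify the agents with the unit cells of $[0,m]$ so that the given pools are intervals. Let $\Gamma\subseteq\ints$ be a translate of $u\ints$, where $u\geq1$ is an integer. For an integer $p$, let $p^\Gamma$ be the least point of $\Gamma$ that is at least $p+u/2$. We call $[p^\Gamma-2u,p^\Gamma]$ the \emph{$\Gamma$-window} of $p$. It has two properties.
\begin{itemize}
\item[(W1)] The point $p$ cuts its window into two parts with lengths in $[u/2,3u/2]$. If both parts are pools, Lemma~\ref{lem:merge} merges them in three rounds.
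\item[(W2)] If $p'\geq p+2u$, then the $\Gamma$-window of $p'$ begins at or after $p^\Gamma$.
\end{itemize}
Put $\sigma:=\max\{1,\lfloor s/4\rfloor\}\geq s/7$ and $L:=\lceil\log_d(2S/\sigma)\rceil\geq1$. Define the scales
\[
u_j:=\sigma d^j\quad(0\leq j<L),\qquad u_L:=u_{L-1}\lceil2S/u_{L-1}\rceil.
\]
Each ratio $u_j/u_{j-1}$ is an integer in $[2,d]$, and $2S\leq u_L<4S$.

\smallskip\noindent\emph{Preparation.}
Let $\Gamma:=m+2\sigma\ints$, and let $a_0$ be the point of $\Gamma$ in $[\sigma,3\sigma)$. Within three rounds, we turn $[0,a_0]$ and all intervals between consecutive points of $\Gamma\cap[a_0,m]$ into pools. If $s\leq3$, these intervals have at most two agents, and one round suffices. If $s\geq4$, merge the $\Gamma$-window of every boundary between two given pools. These pools have length at least $4\sigma$. So each window lies within the two adjacent pools, and the windows do not overlap. Afterwards, neighboring values can differ only across endpoints of windows, which are points of $\Gamma$ not smaller than $\sigma$. From now on, rounds are counted from the end of the preparation.

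\smallskip\noindent\emph{Pools aligned with the right end.}
For $j\in[L]$, let $a_j$ be the least integer greater than $a_{j-1}$ with $a_j\equiv m\pmod{2u_j}$. Then $a_j-a_{j-1}$ is a positive multiple of $2u_{j-1}$ and is at most $2u_j$. By induction, $a_j<4u_j$, so $a_L<16S\leq m$. Set
\[
Z_{-1}:=[0,a_0],\qquad Z_j:=[a_j,a_{j+1}]\quad(0\leq j<L),\qquad Z_L:=[a_L,a_L+2u_L].
\]
For $0\leq j<L$, use (F2) for $j$ rounds to turn $Z_j$ into at most $d$ pools of length $2u_j$, and once more to merge these. Likewise, turn $[a_L,m]$ into consecutive pools of length $2u_L$ in $L$ rounds. Thus every $Z_j$ is a pool after round $j+1$.

\smallskip\noindent\emph{Change of alignment.}
For $0\leq j\leq L$, let $b_j$ be the least multiple of $u_j$ that is at least $a_j+u_j/2$. Then $a_j<b_j<a_j+3u_j/2$. With $b_{-1}:=0$, the interval $Y_j:=[b_{j-1},b_j]$ therefore lies in $Z_{j-1}\cup Z_j$.

Put $u_{-1}:=u_0$, and let $\Omega_j$ be the $(u_{j-1}\ints)$-window of $a_j$. We claim that $\Omega_j\subseteq Y_j$. It ends at or before $b_j$, since $b_j$ is a multiple of $u_{j-1}$ and is at least $a_j+u_{j-1}/2$. It begins at or after $b_{j-1}$, by (W2) if $j\geq1$, and because $b_0\geq2\sigma$ if $j=0$. In particular, these windows do not overlap. By (W1), we can merge $\Omega_j$ in rounds $j+2,j+3,j+4$. Then $Y_j$ consists of at most three pools, whose endpoints are multiples of $u_{j-1}$.

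\smallskip\noindent\emph{Pools aligned with the left end.}
We arrange that, after round $j+5$, the interval $[0,b_j]$ consists of consecutive pools of length $u_j$. This already holds for $j=0$. For $j\geq1$, both $[0,b_{j-1}]$ and $Y_j$ consist of consecutive pools of length $u_{j-1}$ after round $j+4$. Since $u_j$ divides $b_j$, one application of (F2) in round $j+5$ completes the step. There is no conflict with the previous two stages: the work on $Z_i$ and $\Omega_i$ has ended for $i\leq j$, and for $i>j$ it takes place to the right of $b_j$.

After round $L+5$, we have pools of length $u_L$ in $[0,b_L]$, the pool $[b_L,a_L+2u_L]$ of length greater than $u_L/2\geq S$, and pools of length $2u_L$ in the rest of $[0,m]$. Including the preparation, the number of rounds is at most
\[
L+8\leq\log_d(14S/s)+9\leq\log_d(S/s)+13.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:balanced}
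Let $\cP$ and $\cQ$ be partitions of $m$ agents whose parts all have size at least an integer $s\geq1$. Then a matrix of relaxed depth at most $\log_d^+(m/s^2)+30$ links $\cP$ to $\cQ$.
\end{proposition}
\begin{proof}
If $m<768$, split the agents into nearly equal halves, average each half recursively, and apply Lemma~\ref{lem:merge}. This gives $\tfrac1m\ones\ones\tran$ in at most $3\lceil\log_2m\rceil\leq30$ rounds.

Otherwise $S:=\sqrt{3m}\leq m/16$. If $s\geq S$, use Lemma~\ref{lem:round}. If $s<S$, apply Lemma~\ref{lem:grow} to both partitions, link the resulting partitions by Lemma~\ref{lem:round}, and use (F3). The relaxed depth is at most $2\log_d(S/s)+27\leq\log_d^+(m/s^2)+29$.
\end{proof}

\section{Multiscale doubly stochastic factorization}\label{sec:mds}

Proposition~\ref{prop:balanced} matches the lower bound when $n=O(\tau n_\tau)$. For clusters of very different sizes, however, $n/n_\tau^2$ can exceed $\tau/n_\tau$ by an arbitrary factor. The \emph{multiscale doubly stochastic (MDS) factorization} closes this gap. In a bounded number of rounds, it separates the agents into sets on each of which Proposition~\ref{prop:balanced} is efficient. These sets need not have equal means, but the resulting errors cancel exactly.

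\begin{theorem}[MDS factorization of $J$]\label{thm:mds}
For every partition $n=n_1+\cdots+n_\tau$ with $\tau\geq2$ and $n_1\geq\cdots\geq n_\tau\geq1$, and every integer $d\geq2$, there are symmetric, doubly stochastic matrices $W^{(1)},\ldots,W^{(q)}$ with $\dmax(W^{(k)})\leq d$ such that
\[
J=J_0W^{(q)}\cdots W^{(1)}J_0,\qquad q\leq\log_d^+(\tau/n_\tau)+54.
\]
The factors are $d$-layers, and so are one-peer when $d=2$. Consequently, $\ell_d\leq q_d\leq\ell_d+54$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. Write $s:=n_\tau$. If $n<160\tau s$, then Proposition~\ref{prop:balanced} and (F1) give depth at most $\log_d^+(\tau/s)+40$. So assume $n\geq160\tau s$.

Choose powers of two $c$ and $2^{k_0}$, and an integer $t$, by
\[
\frac{n}{40\tau}<c\leq\frac{n}{20\tau},\qquad2s\leq2^{k_0}<4s,\qquad t:=\Big\lceil\frac{n}{4c}\Big\rceil.
\]
Then $c>4s$ and $2^{k_0}\leq c/2$. Since $10\leq5\tau\leq n/(4c)<10\tau$, we also have
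\begin{equation}\label{eq:t}
5\tau\leq t\leq10\tau,\qquad\tfrac72c<n/t\leq4c.
\end{equation}
For each parity $e\in\{0,1\}$, Steps 1--3 define a matrix $B_e$ of relaxed depth at most $8$. We describe it by following a $\cC$-constant input. All choices depend only on the cluster sizes and on $e$.

\smallskip\noindent\emph{Step 1: standardizing the small clusters (six rounds).}
Call a cluster \emph{small} if it has fewer than $4c$ agents. In every other cluster $C_j$, select $\lfloor(n_j-4c)/(8c)\rfloor$ disjoint sets of $8c$ agents. The number of selected sets is at least
\[
\sum_{j=1}^\tau\frac{n_j-12c}{8c}=\frac{n-12c\tau}{8c}\geq\tau.
\]
So each small cluster can be given its own set, which is a pool.

For a small cluster of size $a$, let $p$ be the power of two in $[2a,4a)$; thus $2^{k_0}\leq p\leq8c$. Merge the cluster with $p-a$ agents of its set by Lemma~\ref{lem:merge}. Then double the new pool by (F2), with unused agents of the same set, until its size is at least $4c$ or belongs to
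\[
\{2^k:\ k\geq k_0,\ \ 2^k\leq c/2,\ \ k\equiv e\pmod 2\}.
\]
This takes at most one doubling if $p\leq c/4$, and at most three otherwise. The size never exceeds $8c$, so the set is large enough. All unused agents remain in a pool with the rest of their original cluster, and that pool has at least $4c$ agents.

The agents are now divided into \emph{large} pools, of size at least $4c$, and at most $\tau$ \emph{dyadic} pools, with sizes in the displayed set. List the dyadic pools as $G_1,\ldots,G_t$, padding the list with empty sets, and put $\gamma_i:=|G_i|\leq c/2$.

\smallskip\noindent\emph{Step 2: sampling the large pools (one round).}
Lay the large pools side by side on an interval of length $n-\sum_i\gamma_i$, and regard their values as a step function on it. Cut this interval into consecutive real intervals $I_1,\ldots,I_t$ with lengths
\[
|I_i|=n/t-\gamma_i\in(3c,4c],
\]
where the bounds follow from~\eqref{eq:t}. Let $\mu_i$ be the mean of the step function over $I_i$, and put $\bar\mu:=\tfrac1t\sum_i\mu_i$.

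Each $I_i$ meets at most two large pools in positive length. Reserve $c-\gamma_i$ agents for $I_i$ in each pool that it meets. A pool that meets $r$ intervals contains at least $r-2$ of them, so its size is at least $\max\{4c,3(r-2)c\}\geq(r+1)c$. Hence the reserved sets can be chosen disjoint, leaving at least $c$ agents in every large pool.

If $I_i$ meets one pool, its reserved agents already hold $\mu_i$. If it meets two, then $\mu_i$ is a fixed convex combination of their values. Match the two reserved sets and exchange with the corresponding weight, so that the first set holds $\mu_i$. The second set remains a pool. In either case, let $F_i$ be the union of $G_i$ and the $c-\gamma_i$ agents just given the value $\mu_i$. Then $|F_i|=c$.

The set $U$ of agents outside $F_1\cup\cdots\cup F_t$ has size $n-tc$ and is divided into pools of size at least $c/2$. By conservation, the sum of its values is
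\[
\sum_{i=1}^t(n/t-\gamma_i)\mu_i-\sum_{i=1}^t(c-\gamma_i)\mu_i=(n-tc)\bar\mu.
\]
So the mean over $U$ is exactly $\bar\mu$.

\smallskip\noindent\emph{Step 3: separating the scales (one round).}
Fix a labeling of the agents, the same for both values of $e$, by the pairs $(i,v)\in[t]\times\{0,\ldots,c-1\}$ and $n-tc$ further labels. Apply a permutation that moves $F_i$ to $\{i\}\times\{0,\ldots,c-1\}$, and $U$ to the further labels, whose set we again call $U$. If $\gamma_i=2^k$, we place $G_i$ at the positions $2^k\leq v<2^{k+1}$. In that case, let $(i,v)$ exchange with $(i,v+2^k)$ for $0\leq v<2^k$, with weight $\varepsilon_k:=2^kt/n<1$.

The value at $(i,v)$ is then $\mu_i+\delta_if_k(v)$, where $\delta_i$ is the former value of $G_i$ minus $\mu_i$, and $f_k\in\reals^c$ is given by
\[
f_k(v):=\begin{cases}
\varepsilon_k&\text{if }0\leq v<2^k,\\
1-\varepsilon_k&\text{if }2^k\leq v<2^{k+1},\\
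0&\text{otherwise.}
\end{cases}
\]
If $G_i$ is empty, the value is simply $\mu_i$. This completes the definition of $B_e$.

We have $\ones\tran f_k=2^k$. As with Haar functions, $f_k$ is constant on the support of $f_l$ whenever $l<k$, and so $f_k\tran f_l=\varepsilon_k2^l$. Therefore
\begin{equation}\label{eq:haar}
f_k\tran f_l=\frac tn(\ones\tran f_k)(\ones\tran f_l)\qquad\text{whenever }k\neq l.
\end{equation}

\smallskip\noindent\emph{Step 4: the middle factor.}
Divide the positions $\{0,\ldots,c-1\}$ into the integer intervals
\[
[0,2^{k_0})\qquad\text{and}\qquad[2^k,2^{k+1}),\quad k_0\leq k<\log_2c.
\]
Every $f_k$ used in Step 3 is constant on each such interval $E$. Hence, after either $B_0$ or $B_1$, the set $[t]\times E$ consists of the $t$ pools $\{i\}\times E$, of size $|E|\geq2s$. Link this partition of $[t]\times E$ to itself by Proposition~\ref{prop:balanced}. On $U$, use the same proposition to link the pools left by $B_0$ to those left by $B_1$. The ratios that enter its bound are at most
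\[
\frac{t|E|}{|E|^2}\leq\frac{5\tau}{s}\qquad\text{and}\qquad\frac{n}{(c/2)^2}<\frac{160\tau}{c}<\frac{40\tau}{s},
\]
respectively. So the direct sum $M$ of all these matrices has relaxed depth at most $\log_d^+(\tau/s)+36$. Define
\[
A:=B_1\tran MB_0.
\]
By (F1), its depth is at most $\log_d^+(\tau/s)+36+8+8+2$, as claimed.

\smallskip\noindent\emph{Step 5: verification.}
Let $x$ and $y$ be $\cC$-constant. By Steps 2 and 3, $B_0x$ has mean $\bar\mu$ over $U$, and
\[
\frac1t\sum_{i=1}^t(B_0x)_{(i,v)}=\bar\mu+f(v),
\]
where $f$ is a linear combination of the $f_k$ with $k$ even. The mean of $B_0x$ over $[t]\times E$ is thus the constant value of $\bar\mu+f$ on $E$. Similarly, $B_1y$ is described by a number $\bar\nu$ and a linear combination $g$ of the $f_l$ with $l$ odd. Since the parities differ, \eqref{eq:haar} gives $f\tran g=\tfrac tn(\ones\tran f)(\ones\tran g)$.

By~\eqref{eq:link}, each diagonal block of $M$ contributes to $(B_1y)\tran M(B_0x)$ its order times the product of the two means. Hence
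\begin{align*}
y\tran Ax&=(n-tc)\bar\mu\bar\nu+t\sum_{v=0}^{c-1}\big(\bar\mu+f(v)\big)\big(\bar\nu+g(v)\big)\\
&=n\bar\mu\bar\nu+t\bar\nu\,\ones\tran f+t\bar\mu\,\ones\tran g+\frac{t^2}{n}(\ones\tran f)(\ones\tran g)\\
&=\frac1n\big(n\bar\mu+t\,\ones\tran f\big)\big(n\bar\nu+t\,\ones\tran g\big).
\end{align*}
The last two factors are $\ones\tran B_0x=\ones\tran x$ and $\ones\tran B_1y=\ones\tran y$. So $A$ links $\cC$ to itself, which means that $J=J_0AJ_0$.
\end{proof}

\section{Application in decentralized averaging and optimization}\label{sec:app}

As explained in \cite{jiang}, the identity~\eqref{eq:factor} computes the exact average in three phases. Phases 1 and 3 apply $J_0$ and stay inside the clusters, while Phase 2 applies the factors of $A$. Our results concern Phase 2 and leave the other two unchanged. Table~\ref{tab:compare} lists the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}\toprule
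Factorization&Partitions&$\dmax$&Rounds in Phase 2\\\midrule
SDS \cite{jiang}&$n_k\geq m_k$&$2$&$\tau-1$\\
TDS (Theorem~\ref{thm:tds})&$n_k\geq2n_{k+1}$&$2$&$\leq\ell_2+4$\\
TDS (Theorem~\ref{thm:tds})&$n_k\geq m_k$&$2$&$\leq\ell_2+8$\\
MDS (Theorem~\ref{thm:mds})&all&$\leq d$&$\leq\ell_d+54$\\\midrule
Any (Proposition~\ref{prop:lower})&all&$\leq d$&$\geq\ell_d$\\\bottomrule
\end{tabular}
\caption{Length of Phase 2, where $\ell_d=\max\{1,\lceil\log_d(\tau/n_\tau)\rceil\}$.}
\label{tab:compare}
\end{table}

For the binary partition of $n=2^{10}-1$, the left side of~\eqref{eq:middle} shows that TDS needs at most $6$ rounds, against $9$ for SDS. For $n=2^{18}-1$, the numbers are $7$ and $17$. When $\tau$ is small, SDS can still be the shorter of the two.

Condition~\eqref{eq:super} excludes even three clusters of equal size, whereas Theorem~\ref{thm:mds} accepts the clusters as they are. It shows that a family of partitions admits a bounded number of one-peer rounds in Phase 2 if and only if $\tau/n_\tau$ is bounded. The constant $54$ has not been optimized, and the theorem should be read as determining the growth of the optimum.

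For decentralized optimization, $J_0$ can also be written as a product of $d$-layers: apply Proposition~\ref{prop:balanced} and (F1) to the singletons of each cluster. The three phases then form a sequence of symmetric, doubly stochastic matrices with product $J$, which is the finite-time consensus property of \cite[Definition~3.1]{nguyen}. Some of our exchanges have weight $1$, so analyses that require positive diagonal entries do not apply directly.

\section{Conclusion}\label{sec:conclusion}

For every partition and every degree bound $d\geq2$, the least number of symmetric, doubly stochastic factors of $A$ in $J=J_0AJ_0$ is $\log_d^+(\tau/n_\tau)$, up to an absolute additive constant. On the partitions covered by the SDS factorization, this replaces $\tau-1$ one-peer factors by at most $\lceil\log_2\tau\rceil+8$. The exact value of $q_d$ remains open, as does the trade-off between the number of rounds and the total number of exchanges for partitions that violate~\eqref{eq:super}.

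\end{document}
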